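# Beyond the John Ellipsoid: Symmetric Polytopes of Small Treewidth Are Almost Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** John's theorem places every centrally symmetric convex body in $\mathbb R^d$ between an ellipsoid and its $\sqrt d$-fold dilate. We consider polytopes $P:=\{x\in\mathbb R^d:\|Ax\|_\infty\le1\}$, where $A\in\mathbb R^{n\times d}$ has rank $d$. When the dual graph of $A$ has small treewidth $\tau$, the John ellipsoid is cheap to approximate [Cao, Li, Song, Yang, and Zhou, NeurIPS 2025], but the factor $\sqrt d$ remains. We show that such a polytope is within a factor $O(\sqrt\tau\log(2d/\tau))$ of a product of ellipsoids, and that this is optimal up to a constant for all $2\le\tau<d$. It is also within $O(\tau\log(2d/\tau))$ of a parallelepiped. If the dual graph has pathwidth $p$, then $P$ is within $O((p+1)^2)$ of a parallelepiped, independently of $n$, $d$ and the entries of $A$. Conversely, for polytopes with two variables per vertex of a given graph and constraints along its edges, the worst distance to a parallelepiped is polynomially related to the pathwidth of that graph. Finally, given a tree decomposition, a deterministic algorithm attains the treewidth bounds up to a factor $O(\sqrt{\log(2\tau\log 2d)})$ in $\widetilde O(n\tau^3)$ real operations.

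## 1 Introduction

The John ellipsoid [Joh48] is the standard way to replace a convex body by a simple one. For a symmetric body $P\subset\mathbb R^d$, it is an ellipsoid $Q$ with $Q\subseteq P\subseteq\sqrt d\,Q$. Algorithms for sampling, optimization and experimental design use this rounding to choose coordinates [Tod16], and its quality enters their guarantees.

We study rounding for the polytope
$$P:=\{x\in\mathbb R^d:-\mathbf 1_n\le Ax\le\mathbf 1_n\},$$
where $A\in\mathbb R^{n\times d}$ has rank $d$. Cohen, Cousins, Lee and Yang [CCLY19] approximate its John ellipsoid by a fixed-point iteration in $\widetilde O(nd^2)$ time. Cao, Li, Song, Yang and Zhou [CLS+25] reduce this to $\widetilde O(n\tau^2)$ when the dual graph $G_A$ has treewidth $\tau$. Here $G_A$ joins two columns if they share a row.

That result uses structure to make rounding faster. We ask whether structure also makes it more accurate. For an ellipsoid it does not: the cube has treewidth zero and requires the factor $\sqrt d$. But a cube is as easy to work with as a ball. We therefore allow $Q$ to be a *product of ellipsoids*, meaning an invertible linear image of a Cartesian product of Euclidean balls. Parallelepipeds are the case of one-dimensional factors. For general bodies this freedom improves John's theorem by at most a constant. For structured polytopes it removes all polynomial dependence on the dimension.

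### 1.1 Rounding for Small Treewidth

Our first result determines the best possible factor in terms of $\tau$ and $d$.

**Theorem 1.1 (Main result I, small treewidth).** *Let $1\le\tau<d$, and let $G_A$ have treewidth at most $\tau$.*

1. *There is a product of ellipsoids $Q$, with factors of dimension at most $\tau+1$, such that*
$$Q\subseteq P\subseteq O\big(\sqrt\tau\log(2d/\tau)\big)\cdot Q.$$
2. *There is a parallelepiped $Q$ such that $Q\subseteq P\subseteq O(\tau\log(2d/\tau))\cdot Q$.*
3. *For all $2\le\tau<d$, there is such a matrix with $O(d)$ rows for which every product of ellipsoids, and even every zonoid, requires the factor $\Omega(\sqrt\tau\log(2d/\tau))$.*

For $\tau=d-1$, Part 1 is John's bound up to a constant. By Part 2, every ellipsoid requires the factor $\Omega(\sqrt d/(\tau\log 2d))$ on *every* polytope of treewidth $\tau$, so the change of shape is necessary.

### 1.2 Rounding for Small Pathwidth

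Banded matrices, and the constraints of multistage problems with few variables per stage, have small pathwidth. For them the dimension disappears altogether.

**Theorem 1.2 (Main result II, small pathwidth).** *If $G_A$ has pathwidth at most $p$, then there is a parallelepiped $Q$ such that*
$$Q\subseteq P\subseteq800(p+1)^2\cdot Q.$$
*For every $p\ge1$, some such polytope requires the factor $\Omega(p)$.*

Nothing is assumed about the entries or the conditioning of $A$. Pathwidth is also necessary, in the following sense. For a graph $G$, call $P$ *$G$-local* if it has two variables for each vertex of $G$, and each constraint involves one vertex or two adjacent vertices. Let $\rho(G)$ be the supremum, over $G$-local polytopes, of the best factor achieved by a parallelepiped.

**Theorem 1.3 (Characterization).** *There is an absolute constant $c>0$ such that every graph $G$ of pathwidth $p$ satisfies*
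$$c\,p^{c}\le\rho(G)\le3200(p+1)^2.$$

Thus the local polytopes of a graph class are uniformly close to cubes if and only if the class has bounded pathwidth.

### 1.3 Algorithm in Nearly Linear Time

For small treewidth, a nearly optimal rounding can be computed in time nearly linear in $n$.

**Theorem 1.4 (Main result III, algorithm).** *Given $A$ and a tree decomposition of $G_A$ with width $\tau\ge1$ and $O(d)$ bags, Algorithm 1 deterministically computes roundings as in Parts 1 and 2 of Theorem 1.1, with factors larger by $O(\sqrt{\log(2\tau\log2d)})$. It uses $\widetilde O(n\tau^3)$ real operations. Both roundings are described by one triangular matrix with $O(\tau\log(2d/\tau))$ nonzeros per row.*

**Table 1.** Rounding guarantees for symmetric polytopes. Constants are omitted, and times are for fixed accuracy.

| Reference | Structure | Shape | Factor | Time |
|---|---|---|---|---|
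| [Joh48, CCLY19] | none | ellipsoid | $\sqrt d$ | $\widetilde O(nd^2)$ |
| [CLS+25] | treewidth $\tau$ | ellipsoid | $\sqrt d$ | $\widetilde O(n\tau^2)$ |
| [FNY26] | none | parallelepiped | $d^{2/3}$ | – |
| Theorem 1.1 | treewidth $\tau$ | product of ellipsoids | $\sqrt\tau\log(2d/\tau)$, optimal | – |
| Theorem 1.2 | pathwidth $p$ | parallelepiped | $(p+1)^2$ | – |
| Theorem 1.4 | treewidth $\tau$ | product of ellipsoids | $\sqrt{\tau\log(2\tau\log2d)}\,\log(2d/\tau)$ | $\widetilde O(n\tau^3)$ |

The weights behind our roundings also reduce $\ell_\infty$ regression to one least-squares problem, with the same factors (Corollary 6.3). The corresponding guarantee for John weights is $O(\sqrt d)$.

**Roadmap.** Section 2 fixes notation, Section 3 formulates the problem, and Section 4 gives an overview and the algorithm. Sections 5 and 6 prove the upper bounds for treewidth and pathwidth. Section 7 proves the lower bounds and Theorem 1.3. Section 8 concludes. The algorithm is analyzed in Appendix C.

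## 2 Preliminaries

### 2.1 Notations

The rows of $A$ are $a_1^\top,\dots,a_n^\top$, and we assume that none is zero. Write $\|x\|_P:=\|Ax\|_\infty$. For $w\in\mathbb R^n_{>0}$, let
$$\langle y,y'\rangle_w:=\sum_iw_iy_iy'_i,\qquad\|y\|_{w,1}:=\sum_iw_i|y_i|.$$
Let $\Delta$ be the set of positive $w$ with $\sum_iw_i=1$. For an index set $S$, $z_S$ is the restriction of a vector $z$, and $X_S$ consists of the rows of a matrix $X$ indexed by $S$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The support function of $K$ is $s_K(c):=\max_{x\in K}\langle c,x\rangle$.

The notation $\widetilde O$ hides powers of $\log n$. Real operations are arithmetic, comparisons, square roots, $\exp$ and $\ln$.

### 2.2 Treewidth and Pathwidth

**Definition 2.1 (Dual graph and widths).** The graph $G_A$ has vertex set $[d]$, and joins two columns if some row is nonzero in both. A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any vertex form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* is the least possible width. The *pathwidth* is the least width when the tree must be a path.

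The support of a row is a clique of $G_A$, so it lies in a bag. The next lemma is the usual nested dissection; see [BGHK95].

**Lemma 2.2 (Separator forest).** *Suppose $G_A$ has treewidth at most $\tau<d$. Then $[d]$ can be partitioned into blocks $S_\nu$ of size at most $\tau+1$, indexed by the nodes of a rooted forest with at most $D:=1+\lceil\log_2\frac d{\tau+1}\rceil$ levels, so that each row is supported in the blocks along one path from a root. Given a decomposition with $O(d)$ bags, the forest can be built in $\widetilde O(d\tau)$ time.*

*Proof.* Some bag splits the decomposition into subtrees that each contain at most half of the vertices, once the vertices of that bag are removed. Make this bag a block and recurse on the subtrees. When at most $\tau+1$ vertices remain, make them a block. Discard empty blocks. No edge joins different subtrees, so each clique lies along a root path. Each level takes $O(d\tau)$ time. ∎

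We use the following notation for this forest.

- $\pi(i)$ is the union of the blocks from the root to the deepest block meeting the support of $a_i$. Thus $|\pi(i)|\le h:=(\tau+1)D$.
- $I_j:=\{i:j\in\pi(i)\}$. This set contains the support of column $j$ and depends only on the block $S_\nu$ of $j$, so we also call it $I_\nu$.
- Given weights $w$, put $\beta_j=\beta_\nu:=\sum_{i\in I_\nu}w_i$ for $j\in S_\nu$.
- Columns are numbered so that ancestor blocks come first. Write $j\preceq l$ if $j\le l$ and the block of $j$ equals, or is an ancestor of, the block of $l$.
- $\mathcal T$ is the space of $d\times d$ matrices $R$ with $R_{lj}=0$ unless $j\preceq l$.

If $j\preceq l$, then $I_l\subseteq I_j$. If $j$ and $l$ are incomparable, then $I_j\cap I_l=\emptyset$. The space $\mathcal T$ is closed under multiplication, which costs $O(dh^2)$. For $U\in\mathcal T$, the vector $U^\top a_i$ is supported on $\pi(i)$.

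### 2.3 Orthonormal Bases

Fix an order of the columns of $A$ and positive weights $w$. Apply Gram–Schmidt in $\langle\cdot,\cdot\rangle_w$, starting from the *last* column. This gives an orthonormal basis $q_1,\dots,q_d$ of the column space, which depends continuously on $w$. The vector $q_j$ lies in the span of columns $j,\dots,d$ and is orthogonal to columns $j+1,\dots,d$. Define $U(w)$ by $AU(w)=(q_1,\dots,q_d)$.

**Lemma 2.3 (Support).** *For the order from the separator forest, $U(w)\in\mathcal T$ and $q_j$ is supported on $I_j$. The matrix $U(w)$ can be computed in $O(nh^2)$ operations.*

*Proof.* Use downward induction on $j$. If $l>j$ and $j\not\preceq l$, then column $j$ and $q_l$ have disjoint supports. So only the $q_l$ with $j\preceq l$ are subtracted from column $j$. Each $q_l$ is used at most $h$ times, at a cost proportional to $|I_l|$ plus the number of descendants of $l$. These numbers sum over $l$ to at most $(n+d)h$. ∎

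## 3 Problem Formulation

**Definition 3.1 (Rounding).** A set $Q$ is a *$\rho$-rounding* of $P$ if $Q\subseteq P\subseteq\rho Q$.

**Definition 3.2 (Shapes).** For a partition $(S_\nu)$ of $[d]$, let $\|z\|_{\infty,2}:=\max_\nu\|z_{S_\nu}\|_2$. A *product of ellipsoids* is a set $\{Uz:\|z\|_{\infty,2}\le1\}$ with $U$ invertible. It is a *parallelepiped* if all blocks are singletons. A *zonoid* is a compact convex set $Z$ with $s_Z(c)=\mathbb E|\langle c,\xi\rangle|$ for some integrable random vector $\xi$.

A product of ellipsoids has support function $\sum_\nu\|(U^\top c)_{S_\nu}\|_2$, so linear optimization over it has a closed form. It is a zonoid: let $\xi$ be $U$ times a suitably scaled Gaussian vector on a random block.

To obtain a $\rho$-rounding by such a product, it suffices to find $U$ with
$$\|z\|_{\infty,2}\le\|Uz\|_P\le\rho\|z\|_{\infty,2}\qquad\text{for all }z.$$
For parallelepipeds, the least $\rho$ is the Banach–Mazur distance from $P$ to the cube.

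## 4 Technical Overview

### 4.1 Overview of Previous Work

The algorithms of [CCLY19, CLS+25] work with the scores
$$a_i^\top(A^\top\operatorname{diag}(w)A)^{-1}a_i=\sum_jq_{j,i}^2.$$
For $w\in\Delta$, the $w$-average of these scores is $d$. John weights make the largest score equal to the average, and this gives the factor $\sqrt d$.

### 4.2 Scores for Structured Polytopes

We keep the principle of bringing the largest score down to the average, and we change the score. Brouwer's theorem does this for any continuous score (Lemma 5.1).

For treewidth, we weight $q_{j,i}^2$ by the mass $\beta_j$ of the rows on which $q_j$ can be nonzero. The average falls from $d$ to at most $h$. One weight vector serves all levels of the forest, so the losses at different levels do not multiply.

For pathwidth, we orthogonalize along the path and use the mass that $q_j$ actually occupies, as measured by $\|q_j\|_{w,1}$. A basis vector may spread over arbitrarily many length scales. However, the interaction across any cut has rank at most $p+1$, and different scales occupy essentially disjoint rows and columns of it. One trace-norm bound therefore controls all scales together.

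### 4.3 Algorithm for Small Treewidth

To replace Brouwer's theorem, we find a convex function on $\mathcal T$ whose minimizer is a weighted orthogonal basis with small scores. The current rounding serves as both regularizer and preconditioner. Each stage nearly halves the rounding factor until it is close to the bound of Theorem 1.1. The parameters are
$$C:=40h\ln(2h),\quad\epsilon:=\frac1{4CD},\quad\gamma:=\frac h{\ln(2n)},\quad L:=\frac C\gamma,\quad\eta:=\frac1{24L\sqrt D}.$$
Let $\phi(r):=\ln r$ for $r\ge1/2$, and $\phi(r):=2r-1-\ln2$ for $r<1/2$. Let $J_i$ be the diagonal projection onto the coordinates $\pi(i)$. Given the current $U$, define for $R\in\mathcal T$
$$M_i:=U^\top a_ia_i^\top U+\epsilon J_i,\qquad f_i(R):=\tfrac12\operatorname{tr}(R^\top M_iR)-\sum_{j\in\pi(i)}\phi(R_{jj}).\tag{1}$$
Gradients are taken within $\mathcal T$.

> **Algorithm 1** StructuredRounding$(A)$
>
> 1. Build the separator forest and set $U\leftarrow U(\mathbf 1_n)$.
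> 2. Repeat the following stage $\lceil\log_2n\rceil$ times.
>    - Define $f_i$ by Eq. (1) and set $R\leftarrow I$.
>    - Repeat $T=\Theta(L/(\eta\epsilon))$ times:
>      - $w_i\leftarrow\exp(f_i(R)/\gamma)$ and $\beta_j\leftarrow\sum_{i\in I_j}w_i$.
>      - $Y\leftarrow\operatorname{diag}(\beta)^{-1}\sum_iw_i\nabla f_i(R)$.
>      - $R\leftarrow R-\eta Y$.
>    - $U\leftarrow UR/\sqrt C$.
> 3. Return $U$.

## 5 Analysis of Small Treewidth Rounding

Section 5.1 proves the fixed-point lemma, and Section 5.2 applies it to the separator forest.

### 5.1 Fixed-Point Lemma

**Lemma 5.1 (From average to maximum).** *Let $K>0$, and let $\sigma:\Delta\to\mathbb R^n_{\ge0}$ be continuous with $\sum_iw_i\sigma_i(w)\le K$ for all $w$. Then some $w\in\Delta$ satisfies $\sigma_i(w)\le2K$ for every $i$.*

*Proof.* Define
$$\Phi(w)_i:=\frac{w_i\sigma_i(w)}{2K}+\frac1n\Big(1-\frac{\sum_lw_l\sigma_l(w)}{2K}\Big).$$
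The coordinates sum to one, and the second term is at least $1/(2n)$. Hence $\Phi$ maps the compact convex set $\{w\in\Delta:\min_iw_i\ge1/(2n)\}$ continuously into itself. By Brouwer's theorem it has a fixed point. There $w_i>w_i\sigma_i(w)/(2K)$ for every $i$. ∎

### 5.2 Correctness of the Rounding

*Proof of Theorem 1.1, Parts 1 and 2.* Use the basis of Lemma 2.3, and set $\sigma_i(w):=\sum_j\beta_jq_{j,i}^2$. Then
$$\sum_iw_i\sigma_i(w)=\sum_j\beta_j=\sum_iw_i|\pi(i)|\le h,$$
where the first step uses $\langle q_j,q_j\rangle_w=1$ and the second exchanges the sums. By Lemma 5.1, fix $w$ with $\sigma_i(w)\le2h$ for all $i$. Put $U:=U(w)\operatorname{diag}(\sqrt\beta)$.

Only indices $j\in\pi(i)$ contribute to row $i$. So Cauchy–Schwarz gives
$$|(AUz)_i|=\Big|\sum_{j\in\pi(i)}z_j\sqrt{\beta_j}\,q_{j,i}\Big|\le\sqrt{2h}\,\|z_{\pi(i)}\|_2.\tag{2}$$
In the other direction, take any $y\in\mathbb R^n$ and let $z_j:=\langle y,q_j\rangle_w/\sqrt{\beta_j}$. The vectors $q_j$ with $j\in S_\nu$ are orthonormal and supported on $I_\nu$. Bessel's inequality gives
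$$\|z_{S_\nu}\|_2^2\le\frac1{\beta_\nu}\sum_{i\in I_\nu}w_iy_i^2\le\|y\|_\infty^2.\tag{3}$$
For $y=AUz$, these coefficients are the original $z$. Combining Eqs. (2) and (3),
$$\|z\|_{\infty,2}\le\|Uz\|_P\le\sqrt{2hD}\,\|z\|_{\infty,2},\qquad\|z\|_\infty\le\|Uz\|_P\le\sqrt2\,h\,\|z\|_\infty.$$
Both parts follow from $h=(\tau+1)D$ and $D=O(\log(2d/\tau))$. ∎

## 6 Analysis of Small Pathwidth Rounding

Section 6.1 bounds the rank across a cut. Section 6.2 deduces that the basis is localized, and Section 6.3 constructs the rounding.

Fix a path decomposition with bags of size at most $k:=p+1$. Assign each row to a bag containing its support, and sort the rows along the path. Let $\alpha_j$ and $\omega_j$ be the first and last nonzero rows of column $j$. If $\alpha_j\le i\le\omega_j$, then $j$ belongs to the bag of row $i$. So each $i$ lies in at most $k$ of the intervals $[\alpha_j,\omega_j]$.

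Sort the columns by increasing $\alpha_j$. For $w\in\Delta$, let $q_1,\dots,q_d$ be the basis of Section 2.3. Then $q_j$ vanishes before row $\alpha_j$.

Divide $[0,1)$ into consecutive half-open intervals of lengths $w_1,\dots,w_n$. Let $\psi_j:\mathbb R\to\mathbb R$ equal $q_{j,i}$ on the $i$-th interval and zero outside $[0,1)$. Let $t_j$ be the left endpoint of interval number $\alpha_j$. The functions $\psi_j$ are orthonormal in $L_2$, each vanishes to the left of $t_j$, and $\|\psi_j\|_{L_1}=\|q_j\|_{w,1}$.

### 6.1 Rank Across a Cut

**Lemma 6.1.** *For $t\in[0,1)$, let $H_t:\ell_2(\{j:t_j\le t\})\to L_2[t,\infty)$ send $e_j$ to the restriction of $\psi_j$. Then $\|H_t\|_*\le k$.*

*Proof.* Orthonormality gives $\|H_t\|\le1$, so it suffices to show that the rank is at most $k$. Let $t$ lie in the $i$-th interval. Then $t_j\le t$ exactly when $\alpha_j\le i$.

Let $V$ be the span of the columns $l$ with $\alpha_l>i$. These columns come last in the order and vanish on rows $1,\dots,i$. If $\alpha_j\le i$, then $q_j$ is orthogonal to $V$, and so is its restriction to rows $i,\dots,n$.

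This restriction lies in $V+V'$, where $V'$ is spanned by the restrictions of the at most $k$ columns with $\alpha_l\le i\le\omega_l$. Indeed, all remaining columns restrict to zero. The orthogonal complement of $V$ in $V+V'$ has dimension at most $k$. ∎

### 6.2 Localization Lemma

**Lemma 6.2 (Localization).** *For every $w\in\Delta$, we have $\sum_j\|q_j\|_{w,1}^2\le400k^2$.*

*Proof.* Take $y\in\mathbb R^d_{\ge0}$ with $\|y\|_2=1$. It suffices to prove $\sum_jy_j\|\psi_j\|_{L_1}\le20k$. For $t\in[0,1)$, write $r_j:=t-t_j$ and define
$$\Psi(t):=\sum_{j:\,t_j<t}\frac{y_j}{r_j}\int_{t+r_j}^{t+2r_j}|\psi_j(s)|\,ds.$$
A point $s\in(t_j,1)$ lies in the range of integration exactly when $(s-t_j)/3\le r_j\le(s-t_j)/2$. Fubini's theorem therefore gives
$$\int_0^1\Psi(t)\,dt=\ln(3/2)\sum_jy_j\|\psi_j\|_{L_1}.\tag{4}$$

Let $\mu$ be the probability measure $\sum_jy_j^2\delta_{t_j}$. Let $M(t)$ be the supremum of $\mu(J)/|J|$ over open intervals $J\ni t$. The Hardy–Littlewood inequality on the line says that $|\{M>\lambda\}|\le2/\lambda$. Hence
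$$\int_0^1\sqrt{M(t)}\,dt\le\int_0^\infty\min\{1,2/u^2\}\,du=2\sqrt2.\tag{5}$$

Now fix $t$. For $m\in\mathbb Z$, let
$$C_m:=\{j:2^m\le r_j<2^{m+1}\},\qquad E_m:=[t+2^m,t+2^{m+2}).$$
Let $H^{(m)}$ be $H_t$ with its input restricted to $C_m$ and its output restricted to $E_m$. Then
$$\begin{aligned}
\Psi(t)&\le\sum_m2^{-m/2}\sum_{j\in C_m}y_j\|\psi_j\|_{L_2(E_m)}\\
&\le\sum_m\Big(2^{-m}\sum_{j\in C_m}y_j^2\Big)^{1/2}\|H^{(m)}\|_F\\
&\le\sqrt{2M(t)}\sum_m\|H^{(m)}\|_*,
\end{aligned}$$
where the first two steps are Cauchy–Schwarz, and the third uses $\mu([t-2^{m+1},t])\le2^{m+1}M(t)$.

For even $m$, the sets $C_m$ are pairwise disjoint and so are the sets $E_m$. Multiply both the input $C_m$ and the output $E_m$ of $H_t$ by a random sign, independently for different even $m$, and multiply all other coordinates by zero. The expectation is the direct sum of the even $H^{(m)}$. By convexity and Lemma 6.1,
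$$\sum_{m\text{ even}}\|H^{(m)}\|_*\le\|H_t\|_*\le k.$$
The same holds for odd $m$, so $\Psi(t)\le2k\sqrt{2M(t)}$. Eqs. (4) and (5) now give
$$\sum_jy_j\|\psi_j\|_{L_1}\le\frac{8k}{\ln(3/2)}\le20k.\qquad∎$$

### 6.3 Correctness of the Rounding

*Proof of the upper bound in Theorem 1.2.* Set $\sigma_i(w):=\sum_j\|q_j\|_{w,1}|q_{j,i}|$. By Lemma 6.2,
$$\sum_iw_i\sigma_i(w)=\sum_j\|q_j\|_{w,1}^2\le400k^2.$$
By Lemma 5.1, fix $w$ with $\sigma_i(w)\le800k^2$ for all $i$. Put $U:=U(w)\operatorname{diag}(\|q_j\|_{w,1})$. Then $\|Uz\|_P\le800k^2\|z\|_\infty$.

For any $y\in\mathbb R^n$, the coefficients $z_j:=\langle y,q_j\rangle_w/\|q_j\|_{w,1}$ satisfy $|z_j|\le\|y\|_\infty$. Taking $y=AUz$ gives $\|z\|_\infty\le\|Uz\|_P$. ∎

**Corollary 6.3 (Regression).** *Let $\rho=\sqrt{2hD}$ in the setting of Theorem 1.1, or $\rho=800(p+1)^2$ in that of Theorem 1.2. There are positive weights $w$, depending only on $A$, such that for every $b\in\mathbb R^n$ the minimizer $x_b$ of $\sum_iw_i(a_i^\top x-b_i)^2$ satisfies*
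$$\|Ax_b-b\|_\infty\le(1+\rho)\min_x\|Ax-b\|_\infty.$$

*Proof.* In both proofs, the coefficients $z$ were bounded for an arbitrary $y\in\mathbb R^n$, and $AUz$ is the $w$-orthogonal projection $\Pi y$ of $y$ onto the column space. Thus $\|\Pi y\|_\infty\le\rho\|y\|_\infty$. Finally, $b-Ax_b=(I-\Pi)(b-Ax)$ for every $x$. ∎

## 7 Lower Bounds

Section 7.1 constructs the hard polytopes. Section 7.2 transfers them to all graphs of large pathwidth.

Let $\zeta(K)$ be the infimum of the $\rho$ for which some zonoid is a $\rho$-rounding of $K$. Linear images of zonoids are zonoids, so $\zeta$ does not increase under linear maps.

For $k\ge1$, Lemma B.1 provides a matrix $B\in\mathbb R^{2k\times k}$ and the polytope $P_0:=\{x:\|Bx\|_\infty\le1\}$ with
$$\|Bx\|_1\ge c_0\sqrt k\,\|x\|_2,\qquad\mathbb E\,s_{P_0}(g)\ge c_0k.\tag{6}$$
Here $g$ is a standard Gaussian vector and $c_0>0$ is absolute. If a random vector $\xi$ generates a zonoid inside $P_0$, then $\mathbb E\|B\xi\|_1\le2k$, and hence
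$$\mathbb E\|\xi\|_2\le2\sqrt k/c_0.\tag{7}$$
If this zonoid is a $\rho$-rounding, then $c_0k\le\rho\,\mathbb E|\langle g,\xi\rangle|\le\rho\,\mathbb E\|\xi\|_2$. Therefore $\zeta(P_0)=\Omega(\sqrt k)$.

### 7.1 Diamond Polytopes

The graph $\Diamond_0$ is one directed edge with tail $o$. To form $\Diamond_{\ell+1}$, replace each edge of $\Diamond_\ell$ by two parallel directed paths of length two. Let $E_\ell$ be the set of $4^\ell$ edges of $\Diamond_\ell$.

Give each vertex $v$ of $\Diamond_m$ a variable $x_v\in\mathbb R^k$, with $x_o=0$. For $e=(u,v)\in E_\ell$ with $\ell\le m$, write $\nabla_ex:=x_v-x_u$. Define
$$P_{m,k}:=\{x:2^m\nabla_ex\in P_0\text{ for all }e\in E_m\}.$$
This polytope has dimension $k(2\cdot4^m+1)/3$ and $2k4^m$ rows.

**Lemma 7.1.** *For $m,k\ge1$, we have $\zeta(P_{m,k})=\Omega(m\sqrt k)$.*

The scalar case $k=1$ is known [GO26]; see also [DKO20]. The lemma shows that the losses $m$ and $\sqrt k$ multiply.

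*Proof.* Define
$$N_\ell(x):=2^{-\ell}\Big(\sum_{e\in E_\ell}\|\nabla_ex\|_2^2\Big)^{1/2},\qquad V_\ell(x):=2^{-\ell}\sum_{e\in E_\ell}\|\nabla_ex\|_2.$$
For a path $(e',e'')$ replacing $e\in E_\ell$, let $\delta:=\|\nabla_{e'}x\|_2+\|\nabla_{e''}x\|_2-\|\nabla_ex\|_2\ge0$. Then
$$\big(\|\nabla_{e'}x\|_2^2+\|\nabla_{e''}x\|_2^2\big)^{1/2}\le\|\nabla_ex\|_2+\delta.$$
Each $e$ has two such paths, and the numbers $\delta$ sum to $2^{\ell+1}(V_{\ell+1}-V_\ell)$. Taking the Euclidean norm over all paths gives
$$N_{\ell+1}\le N_\ell/\sqrt2+V_{\ell+1}-V_\ell.$$
Since $N_0=V_0$, summing over $\ell$ yields
$$\sum_{\ell=0}^mN_\ell(x)\le4V_m(x).\tag{8}$$

Let $\xi$ generate a zonoid that is a $\rho$-rounding of $P_{m,k}$. Eq. (7) applies to $2^m\nabla_e\xi$ for each $e\in E_m$. Hence $\mathbb EV_m(\xi)\le2\sqrt k/c_0$.

For $1\le\ell\le m$, take independent standard Gaussian vectors $g_e$ and consider the functional
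$$c_\ell(x):=2^{-\ell}\sum_{e\in E_\ell}\langle g_e,\nabla_ex\rangle.$$
For fixed $x$, its standard deviation is $N_\ell(x)$. Thus $\mathbb E\,s_{P_{m,k}}(c_\ell)\le\rho\,\mathbb EN_\ell(\xi)$.

For a lower bound, set $x=0$ on $\Diamond_{\ell-1}$. At each of the $4^\ell/2$ new vertices $v$ of $\Diamond_\ell$, set $x_v=2^{-\ell}y_v$ with $y_v\in P_0$ arbitrary. Give each later vertex the average of the endpoints of the edge that it replaces. Then $x\in P_{m,k}$ and
$$c_\ell(x)=4^{-\ell}\sum_v\langle g_{e'}-g_{e''},y_v\rangle,$$
where $e',e''\in E_\ell$ enter and leave $v$. Optimizing each $y_v$ and using Eq. (6) gives $\mathbb E\,s_{P_{m,k}}(c_\ell)\ge c_0k/\sqrt2$.

Sum over $\ell$ and apply Eq. (8). We obtain $mc_0k/\sqrt2\le8\rho\sqrt k/c_0$. ∎

*Proof of Theorem 1.1, Part 3.* The graph $\Diamond_m$ is series-parallel, so the dual graph of $P_{m,k}$ has treewidth at most $3k-1$. Take $k=\lfloor(\tau+1)/3\rfloor$, and take the largest $m$ for which the dimension is at most $d$. Since $3k\le d$, we have $m\ge1$ and $m=\Omega(\log(2d/\tau))$. Take a product with a cube to reach dimension $d$. The product projects onto $P_{m,k}$, so Lemma 7.1 applies. ∎

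*Proof of the lower bound in Theorem 1.2.* List $E_m$ in depth-first order of the construction, keeping the two edges of each replacing path consecutive. Give each edge the bag consisting of its endpoints and those of all its ancestor edges, omitting $o$. This is a path decomposition with bags of size $m+1$. So $P_{m,1}$ has pathwidth at most $m$, and it requires the factor $\Omega(m)$. ∎

### 7.2 Graphs of Large Pathwidth

*Proof of Theorem 1.3.* The dual graph of a $G$-local polytope has a path decomposition with bags of size at most $2(p+1)$. Theorem 1.2 gives the upper bound. For the lower bound, let $\zeta(G)\le\rho(G)$ be the supremum of $\zeta$ over $G$-local polytopes.

*Equations may be allowed.* Let $K$ be a bounded set defined by local constraints and local homogeneous equations. Replace each equation $a^\top x=0$ by $|a^\top x|\le\delta$. This gives $G$-local polytopes $K_\delta$ that decrease to $K$ as $\delta\to0$. Their orthogonal projections onto the span of $K$ lie between $K$ and $(1+o(1))K$. Hence $\zeta(K)\le\zeta(G)$.

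*Minors.* If $H$ is a minor of $G$, then $\zeta(H)\le\zeta(G)$. To see this, equate the variables along the edges inside each branch set, and set the variables outside the branch sets to zero. Then place each constraint of an $H$-local polytope on a corresponding vertex or edge of $G$.

*Binary trees.* Build a tree with a root and one node for each replacing path $(e',e'')$ in the construction of $\Diamond_m$. The root stores the increment on the edge of $\Diamond_0$ and a zero. Every other node stores $(\nabla_{e'}x,\nabla_{e''}x)$. Its parent is the node storing $\nabla_ex$, where $e$ is the replaced edge. The equations $\nabla_{e'}x+\nabla_{e''}x=\nabla_ex$ are local. With the constraints at the leaves, they define a linear copy of $P_{m,1}$. This tree has height $m$ and at most four children per node, so it is a minor of the complete binary tree of height $2m$. That binary tree therefore has $\zeta=\Omega(m)$.

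*Grids.* In the $2k\times k$ grid, let vertex $(i,j)$ store $x_j$ and $\sum_{l\le j}B_{il}x_l$. Consistency is expressed by local equations. Bounding the sums in the last column gives a linear copy of $P_0$. So this grid has $\zeta=\Omega(\sqrt k)$.

By Lemma B.2, $G$ has as a minor either a complete binary tree of height $\Omega(\sqrt p)$ or a square grid of side $p^{\Omega(1)}$, once $p$ is large. In both cases $\zeta(G)\ge cp^c$. Small $p$ is covered by $\rho(G)\ge1$. ∎

## 8 Conclusion

The structure that makes the John ellipsoid of a symmetric polytope cheap to compute also permits a much better rounding. With products of ellipsoids, the worst-case factor for treewidth $2\le\tau<d$ is $\Theta(\sqrt\tau\log(2d/\tau))$, and it is nearly attained in $\widetilde O(n\tau^3)$ operations. For bounded pathwidth, the polytope is a parallelepiped up to a constant. For local polytopes with two variables per vertex, no other graph classes have this property.

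---

# Appendix

**Roadmap.** Appendix A discusses related work, and Appendix B states the cited tools. Appendix C proves Theorem 1.4. Appendix D lists limitations.

## A Related Works

**John ellipsoid computation.** Todd [Tod16] surveys the classical algorithms. After [CCLY19], running times were improved by sketching and treewidth [CLS+25] and by lazy updates [WY24]. High accuracy is studied in [LYJ+26]. All of these produce one ellipsoid, and so are subject to the factor $\sqrt d$.

**Distance to the cube.** Friedland, Naor and Youssef [FNY26] bound the distance of any symmetric body to the cube by $O(d^{2/3})$. We know of no earlier bound in terms of the treewidth or pathwidth of a general matrix. When $A$ is an incidence matrix, $P$ is the unit ball of a space of Lipschitz functions. For diamond graphs, Dilworth, Kutzarova and Ostrovskii [DKO20] proved a logarithmic lower bound on its distance to the cube. Gartland and Ostrovskii [GO26] proved one for the $L_1$-distortion of the dual space. Our Eq. (8) follows their approach through Sobolev-type inequalities. A metric relative of Theorem 1.2 is the embedding of bounded-pathwidth graphs into random trees [LS13].

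**Localization.** Averaged $\ell_1$ bounds on weighted projections are known for electrical flows [SRS18]. A recent preprint [SER26] uses such bounds to obtain an optimal oblivious routing from a single set of resistances. Corollary 6.3 is an analogue for matrices of small width, whose rows need not come from a graph. Lemma 6.2 can be viewed as a time-varying counterpart of the classical bound on the $\ell_1$ norm of an impulse response by its Hankel singular values [BD87].

## B Tools From Previous Works

**Lemma B.1 (A section of the cube).** *There is $c_0>0$ such that, for every $k\ge1$, some $B\in\mathbb R^{2k\times k}$ satisfies Eq. (6).*

*Proof.* By Kashin's theorem [Kas77], $\mathbb R^{2k}$ has a $k$-dimensional subspace on which $\|y\|_1=\Omega(\sqrt k)\|y\|_2$. Let the columns of $B$ be an orthonormal basis of it. Then $P_0$ is isometric to a central section of $[-1,1]^{2k}$, so it has volume at least $2^k$ by Vaaler's theorem [Vaa79]. By Urysohn's inequality, its mean width is at least that of a ball of equal volume. This ball has radius $\Omega(\sqrt k)$, and $\mathbb E\|g\|_2=\Omega(\sqrt k)$. ∎

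**Lemma B.2 (Excluded minors).**

1. [GJNW23] *A graph of pathwidth at least $t^2+2$ has treewidth at least $t$, or contains a subdivision of a complete binary tree of height $t+1$.*
2. [CC16] *There is an absolute $\delta>0$ such that every graph of treewidth $t$ has a square grid minor of side $\Omega(t^\delta)$.*

## C Proofs of Correctness and Running Time of the Algorithm

Call $U\in\mathcal T$ *$K$-good* if
$$\|U^\top a_i\|_2\le1\ \text{ for all }i,\qquad\|z\|_{\infty,2}\le K\|Uz\|_P\ \text{ for all }z.$$
The first condition implies $\|Uz\|_P\le\max_i\|z_{\pi(i)}\|_2$. So a $K$-good matrix gives a $K\sqrt D$-rounding by a product of ellipsoids, and a $K\sqrt h$-rounding by a parallelepiped.

Sections C.1 and C.2 analyze one stage, started from a $K$-good $U$. Section C.3 combines the stages.

In such a stage, $\epsilon J_i\le M_i\le2J_i$ as quadratic forms. The function $\phi$ is concave, $0<\phi'\le2$, and $\phi'$ is $4$-Lipschitz. Hence $f_i$ depends only on $R_{\pi(i)}$, and it is $\epsilon$-strongly convex and $6$-smooth in those rows. Define
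$$F(R):=\sum_i\exp(f_i(R)/\gamma).$$
The quantities $w$, $\beta$ and $Y$ are those of Algorithm 1, evaluated at the matrix $R$ under discussion.

### C.1 Convergence of the Inner Loop

**Lemma C.1 (Level set).** *If $F(R)\le F(I)$, then for every $i$,*
$$\operatorname{tr}(R^\top M_iR)\le C,\qquad e^{-L}\le w_i\le e^L,\qquad\|\nabla f_i(R)\|_F\le2\sqrt C.$$

*Proof.* We have $f_i(I)\le(1+\epsilon h)/2\le h$. So the hypothesis gives $f_i(R)\le h+\gamma\ln n\le2h$.

For all real $r$, we have $\phi(r)\le\epsilon r^2/4+\frac12\ln(2/\epsilon)$. Since $M_i\ge\epsilon J_i$, it follows that
$$f_i(R)\ge\tfrac14\operatorname{tr}(R^\top M_iR)-\tfrac h2\ln(2/\epsilon).$$
The trace is therefore at most $8h+2h\ln(8CD)$. This is at most $C$, because $8CD\le40(2h)^3$. The same bounds give $|f_i(R)|\le C$, which is the claim about $w_i$. Finally,
$$\|\nabla f_i(R)\|_F\le\|M_iR\|_F+2\sqrt h\le\sqrt{2C}+2\sqrt h\le2\sqrt C.\qquad∎$$

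**Lemma C.2 (Convergence).** *If the constant in $T$ is large enough, the inner loop ends at a matrix $R$ with $F(R)\le F(I)$, at which $E:=\sum_iw_i\nabla f_i(R)$ satisfies*
$$\|E\|_F\le\frac{e^{-L}}{100\,d}\sqrt{\epsilon/C}.$$

*Proof.* Suppose $F(R)\le F(I)$. For every $X\in\mathcal T$, with rows $X_l$, we have
$$\sum_iw_i\langle\nabla f_i,X\rangle=\sum_l\beta_l\langle Y_l,X_l\rangle,\qquad\sum_iw_i\|X_{\pi(i)}\|_F^2=\sum_l\beta_l\|X_l\|_2^2.\tag{9}$$
Put $\Gamma:=\sum_l\beta_l\|Y_l\|_2^2$ and $\theta_i:=\|Y_{\pi(i)}\|_F$.

The block $Y_{S_\nu}$ is a convex combination of the blocks $(\nabla f_i)_{S_\nu}$ with $i\in I_\nu$. By Lemma C.1 its norm is at most $2\sqrt C$. Hence $\theta_i\le2\sqrt{CD}$.

Let $\delta_i:=f_i(R-\eta Y)-f_i(R)$. Convexity and smoothness give
$$0\le\delta_i+\eta\langle\nabla f_i,Y\rangle\le3\eta^2\theta_i^2.$$
By the choice of $\eta$, this implies $|\delta_i|\le3\eta\sqrt C\,\theta_i\le\gamma$. Therefore
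$$\begin{aligned}
F(R-\eta Y)-F(R)&\le\sum_iw_i\big(\delta_i/\gamma+\delta_i^2/\gamma^2\big)\\
&\le(-\eta+3\eta^2+9\eta^2L)\,\Gamma/\gamma\\
&\le-\eta\Gamma/(2\gamma),
\end{aligned}\tag{10}$$
where the first step uses $e^u\le1+u+u^2$ for $|u|\le1$, the second uses Eq. (9), and the third uses $\eta L\le1/24$. In particular, all iterates stay in the level set.

On the other hand, $e^u\ge1+u$, strong convexity and Eq. (9) give, for every $X\in\mathcal T$,
$$F(R)-F(R+X)\le\frac1\gamma\sum_l\beta_l\Big(-\langle Y_l,X_l\rangle-\frac\epsilon2\|X_l\|_2^2\Big)\le\frac\Gamma{2\epsilon\gamma}.$$
So each step multiplies $F-\inf F$ by at most $1-\eta\epsilon$. The initial gap is at most $ne^L$. At the final iterate, Eq. (10) gives
$$\|E\|_F^2\le ne^L\,\Gamma\le\frac{2\gamma}\eta\,n^2e^{2L}e^{-\eta\epsilon T}.$$
Since $L\ge\ln n$ and all other parameters are polynomially bounded in $n$, a choice $T=O(L/(\eta\epsilon))$ suffices. ∎

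### C.2 Progress of One Stage

**Lemma C.3 (One stage).** *If $U$ is $K$-good, then $UR/\sqrt C$ is $1.04(\sqrt C+K/2)$-good.*

*Proof.* Lemma C.1 gives $\|R^\top U^\top a_i\|_2^2\le C$, which is the first condition. It also gives $\|R\|_F^2\le dC/\epsilon$.

Let $H:=\sum_iw_iM_i$. For $j\preceq r$, the definition of $E$ reads
$$(HR)_{rj}=E_{rj}+\mathbf 1_{r=j}\,\beta_j\phi'(R_{jj}).$$
Hence, for $j\preceq l$,
$$(R^\top HR)_{lj}=\sum_{r\succeq l}R_{rl}(HR)_{rj}=(R^\top E)_{lj}+\mathbf 1_{l=j}\,\beta_jR_{jj}\phi'(R_{jj}).$$
Entries with incomparable indices vanish, because $R^\top M_iR$ is supported on $\pi(i)\times\pi(i)$. By symmetry and Lemma C.2,
$$R^\top HR=\operatorname{diag}\big(\beta_jR_{jj}\phi'(R_{jj})\big)+E',\qquad\|E'\|_F\le2\|R\|_F\|E\|_F\le\frac{\min_j\beta_j}{50\sqrt d}.$$

We claim that $R_{jj}\ge1/2$. Otherwise $\phi'(R_{jj})=2$, and so $(HR)_{jj}\ge1.99\beta_j$. But Cauchy–Schwarz gives
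$$(HR)_{jj}^2\le H_{jj}\,(R^\top HR)_{jj}\le2\beta_j\cdot1.02\beta_j,$$
a contradiction. Thus $R^\top HR=\operatorname{diag}(\beta)+E'$.

Take $y\ne0$ and put $z:=Ry$. Choose a block $\nu$ attaining $\|y\|_{\infty,2}$, and let $v$ be the unit vector in the direction of $y_{S_\nu}$, extended by zero. Then $M_iRv=0$ for $i\notin I_\nu$. We obtain
$$\begin{aligned}
0.98\,\beta_\nu\|y\|_{\infty,2}&\le v^\top R^\top HRy=\sum_{i\in I_\nu}w_i(Rv)^\top M_iz\\
&\le(1.02\,\beta_\nu)^{1/2}\Big(\beta_\nu\max_iz^\top M_iz\Big)^{1/2}\\
&\le\sqrt{1.02}\,\beta_\nu\big(1+K\sqrt{\epsilon D}\big)\|Uz\|_P,
\end{aligned}$$
where the first line uses the bound on $E'$, the second is Cauchy–Schwarz, and the third uses Eq. (1) and the $K$-goodness of $U$. Since $\sqrt{\epsilon D}=1/(2\sqrt C)$, the second condition follows. ∎

### C.3 Main Result

*Proof of Theorem 1.4.* Initially $AU$ has orthonormal columns. Its rows have norm at most one, and $\|z\|_2\le\sqrt n\,\|Uz\|_P$. So $U$ is $\sqrt n$-good. By Lemma C.3, after $s=\lceil\log_2n\rceil$ stages it is $K$-good with
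$$K\le2.17\sqrt C+0.52^s\sqrt n\le3\sqrt C.$$
The two rounding factors are at most $3\sqrt{CD}$ and $3\sqrt{Ch}$. They exceed those of Section 5 by $O(\sqrt{\log2h})$, as claimed. Each row of $U\in\mathcal T$ has at most $h$ nonzeros.

The matrix $M_i$ is rank one plus diagonal and is supported on $\pi(i)\times\pi(i)$. So $f_i$ and $\nabla f_i$ cost $O(h^2)$ operations, and an inner iteration costs $O(nh^2)$. The initialization and the remaining work in a stage also cost $O(nh^2)$. Finally, $T=O(L^2CD^{3/2})=\widetilde O(\tau)$. The total is $\widetilde O(n\tau^3)$. ∎

## D Limitations

Symmetry is essential. The simplex $\{0\le x_1\le\dots\le x_d\le1\}$ has pathwidth one, and its distance to every symmetric body is at least $d$.

For parallelepipeds, our treewidth bounds differ by a factor $\sqrt\tau$, and our pathwidth bounds by a factor $p$. Theorem 1.2 is an existence result: Algorithm 1 applies to those matrices but retains a logarithmic dependence on $d$. The algorithm is analyzed in exact real arithmetic, and its running time has one more factor of $\tau$ than that of [CLS+25].
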